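# Three convergence rates of the primal-dual central path for nonlinear semidefinite optimization under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a central path of a nonlinear semidefinite optimization problem (NSDP) can approach a minimizer. Okuno (2022) proved that the distance has the exact order of the barrier parameter $\mu$ under the Mangasarian-Fromovitz constraint qualification (MFCQ), strict complementarity, and a second-order condition on every Lagrange multiplier. We assume only the MFCQ and quadratic growth at a boundary minimizer. For data with locally Lipschitz second derivatives, we prove that the distance has exact order $\mu$, $\mu^{2/3}$ or $\mu^{1/2}$, and we determine which of these orders occur in a given problem. The order $\mu^{2/3}$ occurs precisely when strict complementarity holds and the tangent equations at the analytic center of the multiplier set are inconsistent. The multipliers then converge with exact order $\mu^{1/3}$. The classification fails without the MFCQ, without quadratic growth, and for Hölder continuous second derivatives. As by-products, we show that positivity of the reduced Hessian at the analytic center alone makes the central path unique, and we confirm Okuno's conjecture on the limit of its tangent.

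**Key words:** nonlinear semidefinite optimization, central path, convergence rate, quadratic growth, analytic center

## 1. Introduction

This paper is concerned with the nonlinear semidefinite optimization problem (NSDP)

$$\text{Minimize } f(x)\quad\text{subject to}\quad G(x)\in\mathbb S^m_+,\quad h(x)=0. \tag{1.1}$$

Here $\mathbb S^m$ is the space of real symmetric matrices of order $m$, and $\mathbb S^m_+$ is its positive semidefinite cone. The functions $f:\mathbb R^n\to\mathbb R$, $G:\mathbb R^n\to\mathbb S^m$ and $h:\mathbb R^n\to\mathbb R^s$ are of class $C^{2,1}$, meaning that their second derivatives are locally Lipschitz. No convexity is assumed. Affine data give linear semidefinite optimization, and a diagonal $G$ gives ordinary nonlinear optimization.

Interior-point methods follow a central path, which is a curve $x(\mu)$ of stationary points of $f-\mu\log\det G$ on $\{h=0\}$. If the path tends to a minimizer $x^*$, the order of $\|x(\mu)-x^*\|$ tells us how small $\mu$ must be to locate $x^*$ with a given accuracy.

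At a regular solution of a nonlinear optimization problem the order is $\mu$ (Fiacco and McCormick [7]). For monotone linear complementarity problems without the strict complementarity condition (SC), the natural parameter is $\sqrt\mu$ (Stoer and Wechs [16]). For linear semidefinite problems with the SC, Luo et al. [13] proved the bound $O(\mu)$, and Halická [10] proved analyticity at $\mu=0$. In general, fractional powers appear. Basu and Mohammad-Nezhad bounded the exponents for semidefinite [2] and nonconvex polynomial [3] problems, and Mohammad-Nezhad et al. [14] obtained a common ramification index for weighted paths. These results depend on the size of the problem and do not list the exponents that occur.

For nonlinear optimization with nonunique multipliers, Wright and Orban [17] assumed the Mangasarian-Fromovitz constraint qualification (MFCQ) and a second-order condition on all multipliers. They obtained the order $\mu$ under the SC and a square-root estimate without it. Grossmann et al. [9] gave direct proofs in the strictly complementary case.

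For the NSDP, a unique central path exists at a nondegenerate solution with the SC and the second-order sufficient condition (SOSC), by the work of Yamashita and Yabe [18]. The work closest to ours is that of Okuno [15], who removed nondegeneracy. He assumed the MFCQ, the SC and the *enhanced* SOSC (ESOSC), which asks for positivity at every multiplier. He proved that the central path is unique, that its dual part tends to the analytic center of the multiplier set, and that $\|x(\mu)-x^*\|=\Theta(\mu)$. He also gave an example without the SC in which the order is $\sqrt\mu$.

Under the MFCQ, the SOSC is equivalent to quadratic growth, whereas the ESOSC can be destroyed by appending a redundant constraint. This raises a question: *which orders are possible at a minimizer with quadratic growth?* We show that there is exactly one besides the two seen in [15].

### Contribution

1. Under the MFCQ and the SOSC, every central path converging to a boundary minimizer has exact order $\mu$, $\mu^{2/3}$ or $\mu^{1/2}$, whatever the size of the problem. We give a necessary and sufficient condition for each order to occur (Theorem 2). To our knowledge, both the classification and the order $\mu^{2/3}$ are new even for nonlinear optimization.
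2. Under the SC, we describe the limiting directions and multipliers for each order (Theorem 1). We also show that uniqueness of the path needs positivity at the analytic center only, and we prove the conjecture of [15, Section 4] (Theorem 3).
3. If the MFCQ, the SOSC or the Lipschitz continuity of the second derivatives is dropped, every rational exponent in $(1/2,1)$ occurs (Proposition 7).

Our tools are classical: rescaling by $\sqrt\mu$, Lyapunov-Schmidt reduction [8], and Borsuk's theorem. The main observation is that the rescaled barrier function has an even limit, and that the SOSC forces its quartic term to be positive on the kernel of its quadratic term. No degeneracy of higher order is therefore possible.

### Notations and terminologies

We write $X\bullet Y=\operatorname{tr}(XY)$, and $X\succeq O$ or $X\succ O$ for positive semidefiniteness or definiteness. Norms are Euclidean or Frobenius. The symbols $D$, ${}^*$ and ${}^\dagger$ denote derivative, adjoint and Moore-Penrose inverse. The relation $a=O(t)$ means that $\|a\|$ is at most a constant multiple of $t$. The relation $a=\Theta(t)$ means that $\|a\|$ lies between two positive multiples of $t$.

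### Organization of the paper

Section 2 fixes the definitions. Section 3 contains the results and examples, and Section 4 lists what remains open. Auxiliary proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1. KKT conditions and second-order conditions

Let $L(x,Y,z)=f(x)-G(x)\bullet Y+h(x)^\top z$. A feasible point $x^*$ is a Karush-Kuhn-Tucker (KKT) point if the multiplier set

$$\Lambda(x^*)=\{(Y,z)\mid \nabla_xL(x^*,Y,z)=0,\ Y\succeq O,\ G(x^*)\bullet Y=0\}$$

is nonempty. Put $G_*=G(x^*)$, $\Delta G(d)=DG(x^*)d$ and $p=m-\operatorname{rank}G_*$. Fix an orthogonal matrix $[E,F]$ such that the $p$ columns of $E$ span $\operatorname{Ker}G_*$. We write $X^{\rm EE}=E^\top XE$, $X^{\rm EF}=E^\top XF$, and so on.

The **MFCQ** holds at $x^*$ if $\nabla h(x^*)$ has full column rank and some $\bar d$ satisfies $\nabla h(x^*)^\top\bar d=0$ and $G_*+\Delta G(\bar d)\succ O$. It makes $\Lambda(x^*)$ compact. The **SC** holds if $Y^{\rm EE}\succ O$ for some $(Y,z)\in\Lambda(x^*)$.

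The critical cone is

$$C=\{d\mid \nabla f(x^*)^\top d=0,\ \nabla h(x^*)^\top d=0,\ \Delta G(d)^{\rm EE}\succeq O\}.$$

Define

$$\mathcal H(Y,z)=\nabla^2_{xx}L(x^*,Y,z)+\Omega(Y),\qquad d^\top\Omega(Y)e=2\operatorname{tr}\big(Y\,\Delta G(d)\,G_*^\dagger\,\Delta G(e)\big).$$

The sigma term $\Omega(Y)$ is positive semidefinite when $Y\succeq O$. The **SOSC** holds if

$$\sup_{(Y,z)\in\Lambda(x^*)}d^\top\mathcal H(Y,z)d>0\qquad\text{for all } d\in C\setminus\{0\}. \tag{2.1}$$

The **ESOSC** requires $d^\top\mathcal H(Y,z)d>0$ for every multiplier and every $d\in C\setminus\{0\}$.

At a KKT point with the MFCQ, the SOSC is equivalent to quadratic growth: for some $\kappa>0$, every feasible $x$ near $x^*$ satisfies $f(x)\ge f(x^*)+\kappa\|x-x^*\|^2$ [4, Theorem 5.89].

### 2.2. BKKT conditions, central paths and rates

For $\mu>0$, the barrier KKT (BKKT) conditions are

$$\nabla_xL(x,Y,z)=0,\qquad h(x)=0,\qquad G(x)\succ O,\qquad G(x)Y=\mu I. \tag{2.2}$$

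We call $x$ a *BKKT point* and $(x,\mu)$ a *BKKT pair*. Near a point with the MFCQ, the pair determines $(Y,z)$.

A *central path to $x^*$* is a continuous curve of BKKT points $x(\mu)$, $0<\mu<\bar\mu$, that tends to $x^*$ as $\mu\to0$. It has *rate* $\theta$ if $\|x(\mu)-x^*\|=\Theta(\mu^\theta)$.

A statement holds for *small* BKKT pairs if it holds whenever $\|x-x^*\|+\mu$ is below some positive number. Constants in $O$ and $\Theta$ are independent of the pair. Limits of BKKT pairs refer to $(x,\mu)\to(x^*,0)$.

### 2.3. Analytic center and tangent equations

Suppose that the MFCQ and the SC hold. The *analytic center* $(Y_{\rm a},z^{\rm a})$ is the unique maximizer of $\log\det Y^{\rm EE}$ on $\Lambda(x^*)$. By the optimality conditions of this concave problem, a multiplier is the analytic center if and only if

$$(Y^{\rm EE})^{-1}=\Delta G(v)^{\rm EE}\quad\text{for some $v$ with }\nabla h(x^*)^\top v=0; \tag{2.3}$$

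see [15, Proposition 1]. Put $\mathcal H_{\rm a}=\mathcal H(Y_{\rm a},z^{\rm a})$. The *tangent equations* for $\xi\in\mathbb R^n$ are

$$\nabla h(x^*)^\top\xi=0,\qquad \Delta G(\xi)^{\rm EE}=(Y_{\rm a}^{\rm EE})^{-1},\qquad d^\top\mathcal H_{\rm a}\xi=G_*^\dagger\bullet\Delta G(d)\quad(d\in C). \tag{2.4}$$

They arise by formally differentiating (2.2) at $(x^*,Y_{\rm a},z^{\rm a})$ and eliminating the dual unknowns. This is the system of [15, Proposition 5], whose unique solution under the ESOSC is denoted there by $\xi^*$.

## 3. Main analysis

### 3.1. Assumptions and outline of analysis

The following assumption is in force until the end of Subsection 3.8.

**Assumption 1.** The point $x^*$ is a KKT point at which the MFCQ and the SOSC hold, and $p\ge1$.

The last condition says that the semidefinite constraint is active. We attach to $x^*$ a set $\mathcal R$ of exponents.

| SC | $\mathcal H_{\rm a}$ on $C$ | Equations (2.4) | $\mathcal R$ |
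|---|---|---|---|
| fails | | | $\{1/2\}$ |
| holds | positive semidefinite | solvable | $\{1\}$ |
| holds | positive semidefinite | unsolvable | $\{2/3\}$ |
| holds | not positive semidefinite | solvable | $\{1,\ 1/2\}$ |
| holds | not positive semidefinite | unsolvable | $\{2/3,\ 1/2\}$ |

*Goal and outline.* We show that $\mathcal R$ is exactly the set of rates at which BKKT points approach $x^*$. The proof consists of four claims.

- **Claim (i).** The distance to $x^*$ is always $O(\sqrt\mu)$, and it is $\Theta(\sqrt\mu)$ if the SC fails.
- **Claim (ii).** Under the SC, rescaled BKKT points accumulate only at critical points of an explicit limit function. One of these corresponds to the analytic center.
- **Claim (iii).** That critical point is isolated. The BKKT points near it have rate $1$ or $2/3$, and all others have rate $1/2$.
- **Claim (iv).** Under the SC, points of the first kind always exist. Points of the second kind exist if and only if $\mathcal H_{\rm a}$ is not positive semidefinite on $C$.

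### 3.2. Reduction to a constraint that vanishes at $x^*$

We use the standard Schur complement reduction. Let $\mathcal T=\operatorname{Ker}\nabla h(x^*)^\top$. By the implicit function theorem, $\{h=0\}$ is parametrized near $x^*$ by a $C^{2,1}$ map

$$x=\chi(y)=x^*+y+O(\|y\|^2),\qquad y\in\mathcal T.$$

Gradients and orthogonal complements are henceforth taken in $\mathcal T$. Evaluating the blocks of $G$ at $\chi(y)$, define

$$\varphi(y)=f(\chi(y))-f(x^*),\quad S(y)=G^{\rm EE}-G^{\rm EF}(G^{\rm FF})^{-1}G^{\rm FE},\quad r(y)=-\log\det G^{\rm FF}.$$

These functions are $C^{2,1}$ near $0$, and $S(0)=O$. Up to a constant, the barrier function is

$$\psi_\mu(y)=\varphi(y)+\mu r(y)-\mu\log\det S(y).$$

Thus $\chi(y)$ is a BKKT point if and only if

$$\nabla\varphi(y)+\mu\nabla r(y)-DS(y)^*Z=0,\qquad S(y)=\mu Z^{-1},\qquad Z\succ O. \tag{3.1}$$

Put $c=\nabla\varphi(0)$, $g=\nabla r(0)$, $\mathcal A=DS(0)$ and $\mathcal B=D^2S(0)$. For $Z\in\mathbb S^p$, define

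$$d^\top H(Z)e=d^\top\nabla^2\varphi(0)e-Z\bullet\mathcal B(d,e),\qquad q_Z(d)=d^\top H(Z)d.$$

Finally, let $\Lambda=\{Z\succeq O\mid\mathcal A^*Z=c\}$.

**Lemma 1.**

1. For $d\in\mathcal T$, we have $\mathcal Ad=\Delta G(d)^{\rm EE}$ and $g^\top d=-G_*^\dagger\bullet\Delta G(d)$.
2. The map $(Y,z)\mapsto Y^{\rm EE}$ is a bijection from $\Lambda(x^*)$ onto $\Lambda$. The bilinear forms of $H(Y^{\rm EE})$ and $\mathcal H(Y,z)$ agree on $\mathcal T$.
3. The multipliers in (2.2) and (3.1) satisfy $Z=Y^{\rm EE}$. If $Z=O(1)$ and $(\bar Y,\bar z)\in\Lambda(x^*)$, then
$$\|Z-\bar Y^{\rm EE}\|\le\|(Y,z)-(\bar Y,\bar z)\|=O\big(\|Z-\bar Y^{\rm EE}\|+\|y\|+\mu\big).$$

*Proof.* See Appendix A.1. ∎

Consequently $C=\{d\in\mathcal T\mid c^\top d=0,\ \mathcal Ad\succeq O\}$. The MFCQ gives $\mathcal A\bar d\succ O$, and the SOSC reads $\max_{W\in\Lambda}q_W(d)>0$ for $d\in C\setminus\{0\}$.

Fix a closed ball around $x^*$ in which $x^*$ is the only feasible minimizer of $f$. A *barrier minimizer* is a minimizer of $f-\mu\log\det G$ over the points of this ball with $h=0$ and $G\succ O$. The next fact is classical.

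**Lemma 2.** Barrier minimizers exist and tend to $x^*$ as $\mu\to0$. In particular, they are BKKT points for small $\mu$.

*Proof.* See Appendix A.2. ∎

### 3.3. Proof of Claim (i): the square-root bound

**Lemma 3.** Small BKKT pairs satisfy $Z=O(1)$ and $\mu=O(\|y\|)$. Moreover, for every $W\in\Lambda$,

$$c-\mathcal A^*Z+H(Z)y+\mu g=O(\|y\|^2), \tag{3.2}$$

$$S(y)=\mathcal Ay+\tfrac12\mathcal B(y,y)+O(\|y\|^3), \tag{3.3}$$

$$W\bullet S(y)+\tfrac12q_W(y)+\tfrac12q_Z(y)=p\mu+O(\mu\|y\|+\|y\|^3). \tag{3.4}$$

*Proof.* By (3.1), $Z\bullet DS(y)\bar d$ is bounded. Since $DS(y)\bar d$ is uniformly positive definite near $0$, we get $Z=O(1)$. Hence $p\mu=Z\bullet S(y)=O(\|y\|)$. Taylor's formula now gives (3.2) and (3.3).

Multiplying (3.2) by $y$ and using $c=\mathcal A^*W$, we obtain

$$(W-Z)\bullet\mathcal Ay+q_Z(y)=O(\mu\|y\|+\|y\|^3).$$

By (3.3), the first term equals $W\bullet S(y)-p\mu+\frac12(q_W(y)-q_Z(y))+O(\|y\|^3)$. This proves (3.4). ∎

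The next proposition is a barrier counterpart of Anitescu's theorem [1] that, in nonlinear optimization, the MFCQ and quadratic growth make a stationary point isolated.

**Proposition 1.** Small BKKT pairs satisfy $y=O(\sqrt\mu)$.

*Proof.* Otherwise there is a sequence of BKKT pairs with $y\to0$ and $\mu/\|y\|^2\to0$. We may assume that $y/\|y\|\to d$ and $Z\to\bar Z$. By (3.2), $\bar Z\in\Lambda$. By (3.3),

$$\mathcal Ad=\lim\frac{S(y)}{\|y\|}\succeq O,\qquad c^\top d=\bar Z\bullet\mathcal Ad=\lim\frac{p\mu}{\|y\|}=0.$$

So $d$ is a unit vector in $C$.

Multiplying (3.2) by $d$ gives $d^\top H(Z)y=Z\bullet\mathcal Ad+O(\|y\|^2)$. Since $Z\bullet\mathcal Ad\ge0$, it follows that $q_{\bar Z}(d)\ge0$.

Next, divide (3.4) by $\|y\|^2$ and use $W\bullet S(y)\ge0$. In the limit, $q_W(d)+q_{\bar Z}(d)\le0$. Hence $q_W(d)\le0$ for all $W\in\Lambda$, contrary to the SOSC. ∎

**Proposition 2.** If the SC fails, small BKKT pairs satisfy $y=\Theta(\sqrt\mu)$.

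*Proof.* The affine set $\{W\mid\mathcal A^*W=c\}$ contains no positive definite matrix. By separation, there is a nonzero $X\succeq O$ with $X\bullet W\le0$ on this set. Then $X$ is orthogonal to $\operatorname{Ker}\mathcal A^*$, so $X=\mathcal Ad$ for some $d$. For $W\in\Lambda$, the number $c^\top d=X\bullet W$ is both nonpositive and nonnegative. Thus $c^\top d=0$.

Multiplying (3.2) by $d$ gives $Z\bullet X=O(\|y\|)$. Since $Z\succeq\mu I/\|S(y)\|$, we obtain

$$\mu\operatorname{tr}X\le\|S(y)\|\,Z\bullet X=O(\|y\|^2).$$

Proposition 1 gives the reverse bound. ∎

### 3.4. Proof of Claim (ii): the limit problem

In Subsections 3.4–3.6 we assume the SC. Let $Z_{\rm a}=Y_{\rm a}^{\rm EE}$, and replace $S$ by $Z_{\rm a}^{1/2}SZ_{\rm a}^{1/2}$. This changes $\psi_\mu$ by a constant, replaces each $Z$ by $Z_{\rm a}^{-1/2}ZZ_{\rm a}^{-1/2}$, and preserves the corresponding $H(Z)$. We may therefore assume that $Z_{\rm a}=I$.

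Now $c^\top d=\operatorname{tr}\mathcal Ad$, so $C=\operatorname{Ker}\mathcal A$. By (2.3), there is a unique $v_{\rm a}\in C^\perp$ with $\mathcal Av_{\rm a}=I$. Let $P$ and $P^\perp$ be the orthogonal projections onto $C$ and $C^\perp$. Let $\Pi$ be the orthogonal projection of $\mathbb S^p$ onto $\operatorname{Ker}\mathcal A^*$. Define

$$M=PH(I)|_C,\qquad b=P\big(H(I)v_{\rm a}+g\big),\qquad Q(u)=\tfrac18\|\Pi\mathcal B(u,u)\|^2\quad(u\in C).$$

Let $K=\operatorname{Ker}M$, with orthogonal projection $P_K$.

By Lemma 1, $M$ represents $\mathcal H_{\rm a}$ on $C$. The solutions of (2.4) are the vectors $v_{\rm a}+u$ with $u\in C$ and $Mu+b=0$. Hence

$$\text{(2.4) is solvable}\iff P_Kb=0. \tag{3.5}$$

The following consequence of the SOSC is the source of the exponent $2/3$.

**Lemma 4.** If $u\in C\setminus\{0\}$ and $u^\top Mu\le0$, then $Q(u)>0$.

*Proof.* Suppose that $Q(u)=0$. For every $W\in\Lambda$ we have $W-I\in\operatorname{Ker}\mathcal A^*$, so

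$$q_W(u)=q_I(u)-(W-I)\bullet\mathcal B(u,u)=u^\top Mu\le0.$$

This contradicts the SOSC. ∎

We introduce scaled variables by

$$\varepsilon=\sqrt\mu,\qquad y=\varepsilon u+\varepsilon^2v,\qquad (u,v)\in C\times C^\perp.$$

For $\varepsilon>0$, put $S_\varepsilon(u,v)=\varepsilon^{-2}S(y)$ and

$$\Psi_\varepsilon(u,v)=\varepsilon^{-2}\varphi(y)+r(y)-r(0)-\log\det S_\varepsilon(u,v).$$

This is $\psi_\mu/\mu$ up to an additive constant, so its critical points are the scaled BKKT points. For $\varepsilon=0$, put $S_0(u,v)=\mathcal Av+\frac12\mathcal B(u,u)$ and

$$\Psi_0(u,v)=c^\top v+\tfrac12u^\top\nabla^2\varphi(0)u-\log\det S_0(u,v).$$

The function $\Psi_0$ is analytic on $\mathcal D=\{(u,v)\mid S_0(u,v)\succ O\}$, and it is even in $u$.

**Lemma 5.** On each compact subset of $\mathcal D$, the differences $S_\varepsilon-S_0$ and $\Psi_\varepsilon-\Psi_0$ are $O(\varepsilon)$, together with their first and second derivatives.

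*Proof.* Let $\eta$ be $\varphi$ or $S$. Then $\eta(0)=0$ and $D\eta(0)$ vanishes on $C$. The remainder $\varrho$ of the second-order Taylor expansion of $\eta$ satisfies $D^j\varrho(y)=O(\|y\|^{3-j})$ for $j=0,1,2$. We have

$$\varepsilon^{-2}\eta(y)=D\eta(0)v+\tfrac12D^2\eta(0)(u+\varepsilon v,u+\varepsilon v)+\varepsilon^{-2}\varrho(y).$$

On bounded sets, this differs from $D\eta(0)v+\frac12D^2\eta(0)(u,u)$ by $O(\varepsilon)$ in the $C^2$ norm. The term $r(y)-r(0)$ is also $O(\varepsilon)$ in that norm. Composing with $\log\det$ completes the proof. ∎

**Proposition 3.** For small BKKT pairs, $(u,v)$ lies in a fixed compact subset of $\mathcal D$. Every accumulation point of $(u,v)$ is a critical point of $\Psi_0$.

*Proof.* Proposition 1 gives $u=O(1)$. Together with (3.4) for $W=I$, it also gives $\operatorname{tr}S(y)=O(\mu)$. Then $\mathcal Ay=O(\mu)$ by (3.3), and therefore $v=O(1)$.

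Again by (3.3), $S_0(u,v)=Z^{-1}+O(\varepsilon)$. This matrix is uniformly positive definite because $Z=O(1)$. The last assertion follows from Lemma 5. ∎

Differentiating $\Psi_0$, we find that its critical points are given by

$$Z\in\Lambda,\qquad Z^{-1}=\mathcal Av+\tfrac12\mathcal B(u,u),\qquad PH(Z)u=0. \tag{3.6}$$

One solution is $(u,v,Z)=(0,v_{\rm a},I)$.

**Proposition 4.** Every other solution of (3.6) satisfies $Z\ne I$ and $u^\top Mu<0$.

*Proof.* We have $\mathcal A^*(I-Z)=0$ and $q_Z(u)=0$. Take the inner product of $I-Z$ with

$$Z^{-1}-I=\mathcal A(v-v_{\rm a})+\tfrac12\mathcal B(u,u).$$

This gives

$$\operatorname{tr}(Z+Z^{-1}-2I)=\tfrac12\big(q_Z(u)-q_I(u)\big)=-\tfrac12u^\top Mu.$$

If $Z\neq I$, the left side is positive, as required. If $Z=I$, then $u^\top Mu=0$ and $\mathcal B(u,u)\in\operatorname{Im}\mathcal A$, so $Q(u)=0$. Lemma 4 yields $u=0$, and then $v=v_{\rm a}$. ∎

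### 3.5. Proof of Claim (iii): a cubic normal form at the analytic center

Fix a compact neighborhood $\mathcal N\subset\mathcal D$ of $(0,v_{\rm a})$. The next two statements include the case $\varepsilon=0$.

**Lemma 6.** Let $\varepsilon\ge0$ be small, and let $(u,v)\in\mathcal N$ satisfy $\nabla_v\Psi_\varepsilon(u,v)=0$. Put $Z=S_\varepsilon(u,v)^{-1}$ and $\tau=\|u\|+\varepsilon$. Then

$$v-v_{\rm a}=O(\tau^2),\qquad Z-I=-\tfrac12\Pi\mathcal B(u,u)+O(\varepsilon\tau+\tau^4), \tag{3.7}$$

$$\nabla_u\Psi_\varepsilon(u,v)=Mu+\nabla Q(u)+\varepsilon b+O(\varepsilon\tau^2+\tau^5). \tag{3.8}$$

*Proof.* By Lemma 5, $Z$ and $Z^{-1}$ are bounded. Put $J=Z-I$. For $\varepsilon>0$ we have $y=O(\varepsilon\tau)$, and hence

$$\nabla\psi_\mu(y)=-\mathcal A^*J+H(Z)y+\varepsilon^2g+O(\varepsilon^2\tau^2).$$

Moreover, $\nabla_v\Psi_\varepsilon=P^\perp\nabla\psi_\mu$, $\nabla_u\Psi_\varepsilon=\varepsilon^{-1}P\nabla\psi_\mu$, and $\mathcal A^*J\in C^\perp$. Together with the expansion of $S$, these facts give

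$$\mathcal A^*J=O(\varepsilon\tau), \tag{3.9}$$

$$Z^{-1}-I=\mathcal A(v-v_{\rm a})+\tfrac12\mathcal B(u,u)+O(\varepsilon\tau), \tag{3.10}$$

$$\nabla_u\Psi_\varepsilon=PH(Z)u+\varepsilon P\big(H(Z)v+g\big)+O(\varepsilon\tau^2). \tag{3.11}$$

For $\varepsilon=0$, these three relations hold without error terms, by the definition of $\Psi_0$.

Since $\mathcal A$ is injective on $C^\perp$, (3.10) gives $v-v_{\rm a}=O(\|J\|+\tau^2)$. Take the inner product of (3.10) with $-J$ and use (3.9). We obtain

$$\frac{\|J\|^2}{\|Z\|}\le\operatorname{tr}(JZ^{-1}J)=O\big(\tau^2(\|J\|+\tau^2)\big).$$

Therefore $J=O(\tau^2)$ and $v-v_{\rm a}=O(\tau^2)$.

It follows that $Z^{-1}-I=-J+O(\tau^4)$. Applying $\Pi$ to (3.10) gives $\Pi J=-\frac12\Pi\mathcal B(u,u)+O(\varepsilon\tau+\tau^4)$. By (3.9), $J-\Pi J=O(\varepsilon\tau)$. This proves (3.7).

For $d\in C$ we have

$$d^\top H(Z)u=d^\top Mu-J\bullet\mathcal B(u,d),\qquad d^\top\nabla Q(u)=\tfrac12\Pi\mathcal B(u,u)\bullet\mathcal B(u,d).$$

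So the first term of (3.11) is $Mu+\nabla Q(u)+O(\varepsilon\tau^2+\tau^5)$. The second is $\varepsilon b+O(\varepsilon\tau^2)$. This proves (3.8). ∎

**Proposition 5.** There is a closed ball $\mathcal N_0\subset\mathcal N$ centered at $(0,v_{\rm a})$ such that, for small $\varepsilon\ge0$, each critical point $(u,v)\in\mathcal N_0$ of $\Psi_\varepsilon$ has the following properties.

1. If $\varepsilon=0$, then $(u,v)=(0,v_{\rm a})$.
2. If $P_Kb=0$, then $u=O(\varepsilon)$.
3. If $P_Kb\neq0$, then $u_0=P_Ku$ satisfies
$$u_0=\Theta(\varepsilon^{1/3}),\qquad u-u_0=O(\varepsilon),\qquad P_K\big(\nabla Q(u_0)+\varepsilon b\big)=O(\varepsilon^{5/3}).$$

*Proof.* Write $u=u_0+u_1$ with $u_0\in K$ and $u_1\in\operatorname{Im}M$, and put $t=\|u_0\|$. The left side of (3.8) vanishes. As $M$ is invertible on $\operatorname{Im}M$, we get $u_1=O(\varepsilon+t^3+\|u_1\|^3)$. If $\mathcal N_0$ is small, the last term can be absorbed. Thus

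$$u_1=O(\varepsilon+t^3),\qquad\tau=O(t+\varepsilon).$$

Since $\nabla Q(u)-\nabla Q(u_0)=O(\tau^2\|u_1\|)$, projecting (3.8) onto $K$ gives

$$P_K\nabla Q(u_0)+\varepsilon P_Kb=O(\varepsilon t^2+\varepsilon^3+t^5). \tag{3.12}$$

By Lemma 4, the quartic form $Q$ is positive on $K\setminus\{0\}$. Euler's identity $u_0^\top\nabla Q(u_0)=4Q(u_0)$ then shows that

$$P_K\nabla Q(u_0)=\Theta(t^3).$$

The constants above do not grow when $\mathcal N_0$ shrinks. Hence, for small $\mathcal N_0$, the term $t^5$ in (3.12) can be absorbed into $t^3$.

If $\varepsilon P_Kb=0$, we obtain $t^3=O(\varepsilon t^2+\varepsilon^3)$, so $t=O(\varepsilon)$. This proves item 2 and, with (3.7), item 1.

If $P_Kb\ne0$, the terms $\varepsilon t^2+\varepsilon^3$ can likewise be absorbed into $\varepsilon\|P_Kb\|$. Then $t^3=\Theta(\varepsilon)$, and item 3 follows. ∎

We call a small BKKT pair *inner* if $(u,v)\in\mathcal N_0$, and *outer* otherwise. By Propositions 3 and 5, the scaled points of inner pairs tend to $(0,v_{\rm a})$.

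**Theorem 1.** Suppose that Assumption 1 and the SC hold.

1. If (2.4) is solvable, inner pairs satisfy
$$\|x-x^*\|=\Theta(\mu),\qquad\|(Y,z)-(Y_{\rm a},z^{\rm a})\|=O(\mu).$$
Every accumulation point of $(x-x^*)/\mu$ solves (2.4).
2. If (2.4) is unsolvable, inner pairs satisfy
$$\|x-x^*\|=\Theta(\mu^{2/3}),\qquad\|(Y,z)-(Y_{\rm a},z^{\rm a})\|=\Theta(\mu^{1/3}).$$
Every accumulation point $\omega$ of $(x-x^*)/\mu^{2/3}$ lies in $K$ and solves $P_K(\nabla Q(\omega)+b)=0$.
3. Outer pairs satisfy $\|x-x^*\|=\Theta(\mu^{1/2})$, and their multipliers stay away from the analytic center. Every accumulation point of $((x-x^*)/\sqrt\mu,\,Z)$ is the $(u,Z)$-part of a solution of (3.6) with $u^\top Mu<0$.

*Proof.* Recall that $x-x^*=y+O(\|y\|^2)$. Estimates for $Z$ pass to $(Y,z)$ by Lemma 1.

In case 1, (3.5) and Proposition 5 give $\tau=O(\varepsilon)$. By Lemma 6, each of $v-v_{\rm a}$, $Z-I$ and $M(u/\varepsilon)+b$ is $O(\mu)$. The assertions follow from $y/\mu=u/\varepsilon+v$ and $\mu=O(\|y\|)$.

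In case 2, Proposition 5 gives $y=\varepsilon u_0+O(\varepsilon^2)=\Theta(\varepsilon^{4/3})$, as well as the equation for $\omega$. By (3.7) and Lemma 4,

$$\|Z-I\|=\sqrt{2Q(u_0)}+O(\varepsilon^{4/3})=\Theta(\varepsilon^{2/3}).$$

In case 3, the points $(u,v,Z)$ lie in a compact set. They accumulate only at solutions of (3.6) other than $(0,v_{\rm a},I)$. By Proposition 4, $\|u\|$ and $\|Z-I\|$ are therefore bounded away from zero for small outer pairs. ∎

**Remark 1.** In items 2 and 3, the reduced Hessian at the limiting multiplier is singular. In nonlinear optimization such multipliers are called critical, and they are known to slow down Newton-type methods [11]. When $\dim K=1$, equation (3.12) is the imperfect pitchfork of bifurcation theory [8], with $\sqrt\mu\,P_Kb$ as the imperfection.

### 3.6. Proof of Claim (iv): existence of inner and outer points

We first eliminate $v$. Since $\mathcal A$ is injective on $C^\perp$, we have $\nabla^2_{vv}\Psi_0\succ O$ on $\mathcal D$. We can therefore choose closed balls $U\subset C$ and $V\subset C^\perp$, centered at $0$ and $v_{\rm a}$, such that $U\times V\subset\mathcal N_0$ and

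$$\Psi_0(u,v_{\rm a})<\min_{v\in\operatorname{bd}V}\Psi_0(u,v)\qquad(u\in U).$$

By Lemma 5, for small $\varepsilon\ge0$ the function $\Psi_\varepsilon(u,\cdot)$ is uniformly strongly convex on $V$ and has an interior minimizer $v_\varepsilon(u)$. This minimizer is $C^1$ in $u$, and $v_\varepsilon-v_0=O(\varepsilon)$. Put

$$\Phi_\varepsilon(u)=\Psi_\varepsilon(u,v_\varepsilon(u)).$$

The gradient of $\Phi_\varepsilon$ is $\nabla_u\Psi_\varepsilon$, and its Hessian is the Schur complement of $\nabla^2_{vv}\Psi_\varepsilon$ in $\nabla^2\Psi_\varepsilon$. Hence

$$\Phi_\varepsilon-\Phi_0=O(\varepsilon)\quad\text{in }C^2(U). \tag{3.13}$$

The function $\Phi_0$ is analytic and even. For small $\varepsilon>0$, the inner BKKT points correspond exactly to the critical points of $\Phi_\varepsilon$ in $U$.

**Proposition 6.** Suppose that the SC holds. For every sufficiently small $\mu>0$:

1. An inner BKKT point exists.
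2. If $M\succeq O$, there is no outer BKKT point near $x^*$.
3. If $M\not\succeq O$, every barrier minimizer is outer.

*Proof.* Item 1 is immediate if $C=\{0\}$. Otherwise we use Borsuk's theorem: a continuous odd vector field on a ball centered at $0$, with no zero on the boundary, has odd degree [5, Theorem 4.1]. By Proposition 5, it applies to $\nabla\Phi_0$ on $U$. By (3.13), $\nabla\Phi_\varepsilon$ has the same nonzero degree for small $\varepsilon$, so it has a zero.

Item 2 follows from item 3 of Theorem 1.

For item 3, note that

$$\Psi_0(u,v_{\rm a})=\Psi_0(0,v_{\rm a})+\tfrac12u^\top Mu+O(\|u\|^4).$$

So some $(\hat u,v_{\rm a})\in\mathcal D$ satisfies $\Psi_0(\hat u,v_{\rm a})<\Psi_0(0,v_{\rm a})$. By Lemma 5, $\Psi_\varepsilon(\hat u,v_{\rm a})$ tends to the left side. The values of $\Psi_\varepsilon$ at inner points tend to the right side. Hence no inner point is a barrier minimizer for small $\mu$. ∎

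### 3.7. Main claim I: the three rates

**Theorem 2.** Suppose that Assumption 1 holds, and let $\mathcal R\subset\{1,2/3,1/2\}$ be given by the table in Subsection 3.1. There are constants $c_1,c_2>0$ with the following properties.

1. Every small BKKT pair satisfies, for exactly one $\theta\in\mathcal R$,
$$c_1\mu^\theta\le\|x-x^*\|\le c_2\mu^\theta. \tag{3.14}$$
2. For each $\theta\in\mathcal R$ and each sufficiently small $\mu$, some BKKT point satisfies (3.14). The barrier minimizers do so with $\theta=\min\mathcal R$.
3. Every central path to $x^*$ has a rate, and this rate belongs to $\mathcal R$.
4. If $f$, $G$ and $h$ are real analytic, every $\theta\in\mathcal R$ is the rate of a central path that is analytic for $\mu>0$.

*Proof.* For small $\mu$, the intervals in (3.14) belonging to different exponents are disjoint. If the SC fails, items 1 and 2 follow from Proposition 2 and Lemma 2. If it holds, they follow from Theorem 1, Proposition 6 and Lemma 2.

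A continuous path cannot pass from one of these disjoint intervals to another. This proves item 3.

For item 4 we use the curve selection lemma [12]: a point in the closure of a semianalytic set is the initial point of an analytic arc that otherwise lies in the set. Consider the pairs $(y,\mu)$ near $(0,0)$ that satisfy

$$\mu>0,\quad S(y)\succ O,\quad\det S(y)\,\nabla\psi_\mu(y)=0,\quad c_1^6\mu^{6\theta}\le\|\chi(y)-x^*\|^6\le c_2^6\mu^{6\theta}.$$

This set is semianalytic, and by item 2 its closure contains $(0,0)$. Along the resulting arc, $\mu$ is analytic, positive, and zero at the initial point. Its derivative is therefore positive just after that point, so $\mu$ can be taken as the parameter. ∎

The rate $2/3$ requires both nonconvexity and nonunique multipliers, as the next corollary shows.

**Corollary 1.** Suppose that $d^\top\mathcal H(Y,z)d\ge0$ for all $d\in C$ and all $(Y,z)\in\Lambda(x^*)$. This holds for convex problems and whenever the multiplier is unique. Then $\mathcal R=\{1\}$ if the SC holds, and $\mathcal R=\{1/2\}$ otherwise.

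*Proof.* Under the SC, $I$ lies in the relative interior of $\Lambda$. For $d\in C\setminus\{0\}$, the affine function $W\mapsto q_W(d)$ is nonnegative on $\Lambda$ and somewhere positive. It is therefore positive at $I$, so $M\succ O$. ∎

Redundant constraints are known to deform the central path in linear optimization [6]. For the NSDP they can change its rate, even at a nondegenerate solution. Call $X\bullet G(x)\ge0$, with $O\ne X\succeq O$, an *implied cut*. It is appended to $G$ as a diagonal block.

**Corollary 2.** Under the SC, the following are equivalent.

1. $\mathcal R=\{1\}$ for every problem obtained from (1.1) by appending finitely many implied cuts, with repetitions allowed.
2. For every $(Y,z)\in\Lambda(x^*)$, the matrix $\nabla^2_{xx}L(x^*,Y,z)$, without the sigma term, is positive semidefinite on $C$.

*Proof.* See Appendix A.3. ∎

### 3.8. Main claim II: uniqueness and the limiting tangent

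**Theorem 3.** Suppose that Assumption 1 and the SC hold.

1. Suppose that $M$ is nonsingular, and let $\xi^*$ be the unique solution of (2.4). For each small $\mu$ there is exactly one inner BKKT point. These points form a $C^1$ central path with
$$x(\mu)=x^*+\mu\xi^*+O(\mu^2),\qquad\lim_{\mu\to0}\dot x(\mu)=\xi^*.$$
2. Suppose that $K$ is spanned by a unit vector $e$ and that (2.4) is unsolvable. For each small $\mu$ there is exactly one inner BKKT point. These points form a $C^1$ central path with
$$x(\mu)=x^*+\mu^{2/3}\omega^*+O(\mu),\qquad\omega^*=-\Big(\frac{e^\top b}{4Q(e)}\Big)^{1/3}e.$$
3. In either case, if $M\succeq O$, this path contains all small BKKT pairs. Whenever $M\not\succeq O$, there are at least two BKKT points near $x^*$ for each small $\mu$.

*Proof.* Since $\Phi_0$ is analytic, (3.8) with $\varepsilon=0$ identifies its Taylor expansion through order five. Together with (3.13), this gives

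$$\nabla^2\Phi_\varepsilon(u)=M+\nabla^2Q(u)+O(\varepsilon+\|u\|^4).$$

In case 1, Proposition 5 and Lemma 6 show that every critical point of $\Phi_\varepsilon$ satisfies $u=-\varepsilon M^{-1}b+O(\varepsilon^3)$ and $v=v_{\rm a}+O(\varepsilon^2)$. This gives the expansion of $x(\mu)$. The average of $\nabla^2\Phi_\varepsilon$ over the segment joining two critical points is $M+O(\varepsilon)$, which is nonsingular.

In case 2, item 3 of Proposition 5 gives $u=\varepsilon^{1/3}\omega^*+O(\varepsilon)$, and hence the expansion of $x(\mu)$. The averaged Hessian is now

$$M+\varepsilon^{2/3}\nabla^2Q(\omega^*)+O(\varepsilon).$$

Its block on $\operatorname{Im}M$ has a bounded inverse. The Schur complement of that block is

$$12Q(e)\|\omega^*\|^2\varepsilon^{2/3}+O(\varepsilon)>0,$$

so the averaged Hessian is again nonsingular.

In both cases, the averaged Hessian annihilates the difference of the two critical points. They therefore coincide, and one exists by Proposition 6. The same estimates show that $\nabla^2\Phi_\varepsilon$, and hence $\nabla^2\psi_\mu$, is nonsingular there. The implicit function theorem for $\nabla\psi_\mu(y)=0$ makes the path $C^1$.

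The limit of $\dot x$ is computed in Appendix A.4. Item 3 follows from Proposition 6. ∎

**Remark 2.** In the existence and uniqueness theorem [15, Theorem 4], the ESOSC can thus be replaced, for $C^{2,1}$ data, by positive definiteness of the single matrix $\mathcal H_{\rm a}$ on $C$. Positive semidefiniteness of that matrix is necessary for local uniqueness of BKKT points. Appendix A.4 uses only $C^2$ data, so it proves the conjecture $\dot x(\mu)\to\xi^*$ under the original hypotheses of [15].

### 3.9. Examples and sharpness of the assumptions

**Example 1.** For $\gamma<1$, consider

$$\text{Minimize } x_1-\gamma x_2^2\quad\text{subject to}\quad\begin{bmatrix}x_1&x_2\\x_2&1\end{bmatrix}\succeq O,\quad x_1\ge0,\quad1+x_2\ge0,$$

with the constraints arranged as diagonal blocks of $G$. At $x^*=0$, before normalization, we have

$$S=\operatorname{diag}(x_1-x_2^2,\,x_1),\qquad\Lambda=\{Z\succeq O\mid\operatorname{tr}Z=1\},\qquad Z_{\rm a}=\tfrac12I.$$

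The critical cone is spanned by $e=(0,1)^\top$, and $q_Z(e)=2(Z_{11}-\gamma)$. So the MFCQ, the SC and the SOSC hold, while the ESOSC holds only for $\gamma<0$. Moreover, $M=1-2\gamma$ and $b=-e$. Therefore

$$\mathcal R=\{1\}\ \text{ for }\gamma<\tfrac12,\qquad\mathcal R=\{\tfrac23\}\ \text{ for }\gamma=\tfrac12,\qquad\mathcal R=\{1,\tfrac12\}\ \text{ for }\tfrac12<\gamma<1.$$

The middle case can be checked by hand. With $\sigma=x_1-x_2^2/2$, the barrier function is

$$\sigma-\mu\log(\sigma^2-x_2^4/4)-\mu\log(1+x_2).$$

Its stationarity conditions are $2\mu\sigma=\sigma^2-x_2^4/4=x_2^3(1+x_2)$. The central path is thus one branch of a cusp:

$$\sigma^2=x_2^3+\tfrac54x_2^4,\qquad\mu=\frac{x_2^{3/2}(1+x_2)}{\sqrt{4+5x_2}}.$$

Hence $x_2\sim(2\mu)^{2/3}$. This agrees with Theorem 3, since $Q(e)=1/16$.

The direct sum of the problems with $\gamma=1/2$ and $\gamma=3/4$ has $\mathcal R=\{2/3,1/2\}$. Minimizing $x^2$ subject to $x\ge0$ gives $\mathcal R=\{1/2\}$. All five rows of the table therefore occur with quadratic $f$ and affine $G$.

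**Proposition 7.** For every rational $\theta\in(1/2,1)$, each of the following classes contains a problem with a central path of rate $\theta$ to a strict local minimizer:

1. polynomial problems with the MFCQ and the SC;
2. polynomial problems with the ESOSC;
3. problems with the MFCQ, the SC and the SOSC whose second derivatives are Hölder continuous.

*Proof.* Write $\theta=l/k$ with integers $k>l\ge3$. In each example, $x^*=0$.

For class 1, minimize $x_1+x_2^{2k+2}/(k+1)-x_1^{2l}x_2^2$ subject to $x_1\ge0$. The origin is a strict local minimizer with multiplier $1$. The BKKT conditions hold along the curve

$$x_2=x_1^\theta,\qquad\mu=x_1(1-2l\,x_1^{2l-1}x_2^2),$$

which has rate $\theta$.

For class 2, minimize $x_1+x_2^2$ subject to $x_1\ge0$, $x_2\ge0$ and $x_1^l-x_2^k\ge0$. Every multiplier has $\mathcal H=\operatorname{diag}(0,2)$, and critical directions have $d_1=0$. So the ESOSC holds. Substitute $x=(\mu a,(\mu a)^\theta t)$ with $a>0$ and $0<t<1$. Up to a constant, the barrier function divided by $\mu$ becomes

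$$a-(1+\theta+l)\log a-\log t-\log(1-t^k)+\mu^{2\theta-1}a^{2\theta}t^2.$$

Without the last term, this function has a nondegenerate minimizer. The implicit function theorem, with parameter $\mu^{2\theta-1}$, gives a path of rate $\theta$.

For class 3, put $\alpha=2-1/\theta\in(0,1)$. In Example 1 with $\gamma=1/2$, delete the last constraint and subtract $|x_2|^{2+\alpha}/(2+\alpha)$ from the objective. The MFCQ, the SC and the SOSC are unaffected. The BKKT conditions hold along

$$\sigma=\tfrac12x_2^{2-\alpha},\qquad\mu=\tfrac14\big(x_2^{2-\alpha}-x_2^{2+\alpha}\big)$$

for small $x_2>0$. This path has rate $1/(2-\alpha)=\theta$. ∎

## 4. Concluding remarks and future work

Under the MFCQ and quadratic growth, a central path of an NSDP has one of three rates. The first and second derivatives of the data at $x^*$ determine which rates occur. Under the SC, the analytic center is always a limit of BKKT multipliers. It is the limit of the multipliers of the barrier minimizers exactly when $\mathcal H_{\rm a}$ is positive semidefinite on the critical cone.

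Three matters are not settled here. First, without the SC we have determined only the primal distance, and not the behavior of the multipliers. Second, we have not counted the paths of rate $2/3$ when $\dim K\ge2$; their limiting directions solve the cubic system in Theorem 1. Third, it would be interesting to know whether a finite list of rates survives when quadratic growth holds relative to a nonisolated solution set.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 1

Since $G_*^{\rm EF}=O$, the term $G^{\rm EF}(G^{\rm FF})^{-1}G^{\rm FE}$ vanishes to second order at $x^*$. This gives the formula for $\mathcal A$. The formula for $g$ follows from $G_*^\dagger=F(G_*^{\rm FF})^{-1}F^\top$.

The conditions $Y\succeq O$ and $G_*\bullet Y=0$ mean that $Y=EZE^\top$ with $Z\succeq O$. For such $Y$, the equation $\nabla_xL(x^*,Y,z)=0$ has a solution $z$ if and only if $\mathcal A^*Z=c$, and this solution is unique.

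For a multiplier $(Y,z)$, consider

$$\ell(x)=L(x,Y,z)+Z\bullet\big(G^{\rm EF}(G^{\rm FF})^{-1}G^{\rm FE}\big)(x).$$

At $x^*$ it has gradient $0$ and Hessian $\mathcal H(Y,z)$. Also, $\ell\circ\chi=f(x^*)+\varphi-Z\bullet S$. The chain rule now proves item 2.

Block inversion of $Y=\mu G(x)^{-1}$ gives

$$Y^{\rm EE}=Z,\qquad Y^{\rm EF}=-ZG^{\rm EF}(G^{\rm FF})^{-1}=O(\|y\|),\qquad Y^{\rm FF}=O(\mu+\|y\|^2).$$

Finally, $z=-\nabla h(x)^\dagger(\nabla f(x)-DG(x)^*Y)$ is locally Lipschitz in $(x,Y)$. This proves item 3. ∎

### A.2. Proof of Lemma 2

For small $t>0$, the point $\hat x=\chi(t\bar d)$ satisfies $h=0$ and $G\succ O$. On the chosen ball, $f$ and $\det G$ are bounded. Hence the sublevel sets of the barrier function are compact, and a minimizer $x_\mu$ exists.

Comparison with $\hat x$ gives $f(x_\mu)\le f(\hat x)+O(\mu)$ for fixed $t$. Letting first $\mu$ and then $t$ tend to $0$ shows that $\limsup f(x_\mu)\le f(x^*)$. Every accumulation point of $x_\mu$ is feasible, and therefore equals $x^*$. ∎

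### A.3. Proof of Corollary 2

Implied cuts preserve the feasible set, the MFCQ and the critical cone. They preserve quadratic growth, and hence the SOSC. Inactive cuts affect neither the multipliers nor the matrices $\mathcal H$, so we consider only cuts with $X_j\bullet G_*=0$.

The SC is preserved: for small $\lambda>0$, the matrix $\operatorname{diag}(Y_{\rm a}-\lambda\sum_jX_j,\ \lambda I)$ is a strictly complementary multiplier matrix.

Suppose that a multiplier of the enlarged problem has diagonal blocks $Y,\lambda_1,\lambda_2,\dots$ and vector part $z$. Put $\hat Y=Y+\sum_j\lambda_jX_j$. Then $(\hat Y,z)\in\Lambda(x^*)$, and the matrix $\mathcal H$ of the enlarged problem is

$$\nabla^2_{xx}L(x^*,\hat Y,z)+\Omega(Y).$$

Since $\Omega(Y)\succeq O$, Corollary 1 shows that statement 2 implies statement 1.

Conversely, suppose that $d^\top\nabla^2_{xx}L(x^*,\bar Y,\bar z)d<0$ for some $d\in C$ and some multiplier $(\bar Y,\bar z)$. Let $v$ satisfy (2.3) for $Y_{\rm a}$. Then

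$$\bar Y\bullet\Delta G(v)=\nabla f(x^*)^\top v=Y_{\rm a}\bullet\Delta G(v)=p.$$

In particular, $\bar Y\neq O$. Append $N$ copies of the cut $\bar Y\bullet G(x)\ge0$. The pair

$$\frac1{p+N}\big(\operatorname{diag}(pY_{\rm a},I_N),\ pz^{\rm a}+N\bar z\big)$$

is a multiplier of the enlarged problem, and it satisfies (2.3) with the vector $\frac{p+N}{p}v$. It is therefore the new analytic center. Its matrix $\mathcal H$ is

$$\frac{p\,\mathcal H_{\rm a}+N\,\nabla^2_{xx}L(x^*,\bar Y,\bar z)}{p+N}.$$

For large $N$ this is negative in the direction $d$, so $1/2\in\mathcal R$. ∎

### A.4. The limit of the tangent in Theorem 3

We use only that the data are $C^2$, that $M$ is nonsingular, and that the path is $C^1$ with $y/\mu\to\xi^*$ and $Z\to I$. Under the hypotheses of [15], these facts are supplied by the ESOSC and Theorems 2 and 4 there.

Let $H_\mu$ be the Hessian of $\varphi+\mu r-Z\bullet S$ at $y$, with $Z$ held fixed. Then $H_\mu\to H(I)$. Put $\Xi=\mu\dot Z$. Differentiating (3.1) and using $P\mathcal A^*=0$, we obtain

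$$\begin{aligned}
P\big(H_\mu\dot y-\mu^{-1}(DS(y)-\mathcal A)^*\Xi\big)&=-P\nabla r(y),\\
P^\perp\big(\mu H_\mu\dot y-DS(y)^*\Xi\big)&=-\mu P^\perp\nabla r(y),\\
DS(y)\dot y+Z^{-1}\Xi Z^{-1}&=Z^{-1}.
\end{aligned}$$

This is a square linear system for $(\dot y,\Xi)$. Since $\mu^{-1}(DS(y)-\mathcal A)\to\mathcal B(\xi^*,\cdot)$, its coefficients and right side converge to those of

$$P\big(H(I)\dot y-\mathcal B(\xi^*,\cdot)^*\Xi\big)=-Pg,\qquad\mathcal A^*\Xi=0,\qquad\mathcal A\dot y+\Xi=I.$$

As $I=\mathcal Av_{\rm a}$, the last two equations put $\Xi$ in $\operatorname{Ker}\mathcal A^*\cap\operatorname{Im}\mathcal A=\{O\}$. What remains is (2.4). The limit system thus has the unique solution $(\xi^*,O)$, and it is nonsingular. Hence $\dot y\to\xi^*$, and $\dot x=D\chi(y)\dot y\to\xi^*$. ∎
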